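# Polynomial-Time Estimation of Rare Outflow Events in a Lognormal Flow Cell with Separable Exponential Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the probability $P_F$ that the outflow of a Darcy flow cell exceeds a high threshold. The cell is the unit cube in dimension $d\ge2$, and the log-permeability is a Gaussian field with separable exponential covariance. For fixed dimension, variance and correlation length we construct a two-level estimator which attains relative error $\varepsilon$, with probability at least $3/4$, at a cost polynomial in $\log(1/P_F)$ and $1/\varepsilon$. The error is measured against the exact PDE with the untruncated random field. No convexity of the failure domain and no mixing property of a Markov chain is assumed. The coarse level is the Cardwell–Parsons upper bound for the outflow, so the two failure domains are nested. We prove that this bound and the outflow have asymptotically equal exceedance probabilities. As a result the estimator needs only $O(\varepsilon^{-2})$ PDE solves, uniformly in the threshold.

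**Keywords:** reliability, rare events, importance sampling, random porous media, effective permeability, complexity

**Mathematics Subject Classification:** 65C05, 65N30, 60G15, 60F10, 35R60

## 1 Introduction

Safety assessments of geological barriers require the probability that a random porous medium transmits much more water than expected. This probability is small, the random input is infinite-dimensional, and every sample requires the solution of a partial differential equation (PDE). The basic question is how the total cost must grow as the event becomes rarer. Crude Monte Carlo needs of order $1/P_F$ samples. One would like a cost polynomial in $\log(1/P_F)$.

Subset simulation [5] aims at such a cost by writing $P_F$ as a product of conditional probabilities. Ullmann and Papaioannou [23] made it a multilevel method by defining the intermediate failure domains on a hierarchy of meshes. They identified the nestedness of these domains as the key to good performance, and proved it in a setting with one random input. Their hardest test is the exceedance of the outflow of a 2D lognormal flow cell with separable exponential covariance [23, §6.2]. This model is also a standard benchmark for multilevel Monte Carlo [12].

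Later multilevel methods use sequential importance sampling [24], selective refinement [13] or interacting particles [6]. The nestedness obtained in [13] rests on almost sure bounds for the discretisation error. The effect of discretisation on $P_F$ is bounded in [25] for convex failure domains and uniformly elliptic coefficients. Importance samplers built on the local geometry of the failure boundary are studied in [22, 26].

Polynomial efficiency is known for suprema [1] and exponential integrals [18] of Gaussian fields. These are explicit convex functionals. For elliptic PDEs there are tail asymptotics in the small noise limit [16]. For fixed noise and a growing threshold, Liu, Lu and Zhou [17] propose a sampler for the maximal strain, and note that its efficiency can be proved only in one space dimension. We know of no polynomial cost bound in this regime for a lognormal PDE in two or more dimensions.

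We prove such a bound for the outflow problem of [23], in every fixed dimension $d\ge2$ (Theorem 3.2). The coarse model is the arithmetic-harmonic mean of Cardwell and Parsons [10]. We show that the ratio of its exceedance probability to $P_F$ tends to one, and we find the first two terms of $\log P_F$ (Theorem 3.1). Both results are for the separable exponential covariance with fixed parameters.

The proof rests on the following picture. Failure is caused by a thin straight channel, which can form anywhere in the cross-section. Inside the channel the field splits into independent longitudinal, transverse and interaction parts. The longitudinal part leads to a log-concave sampling problem, and the transverse part to an explicit particle system. The main step is to show that the interaction part needs no change of measure. We show that *amplifying* it by a factor $p>1$ alters a certain exponential moment only polynomially. By convexity this bounds the $p$-th moment of the importance weight.

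In §2 we state the problem and the tools. The estimator and the main results are in §3. We analyse the coarse level in §4, compare the failure domains in §5, and bound the cost in §6. Two moment computations are deferred to Appendix A.

## 2 Background

### 2.1 Problem setting

Let $m=d-1\ge1$, $\Sigma=[0,1]^m$ and $D=[0,1]\times\Sigma$. We write points as $(x,y)$, where $x$ is the direction of flow. The permeability is $e^Z$. A unit pressure drop is applied between the faces $x=0$ and $x=1$, and the other faces are impermeable. By the Dirichlet principle the outflow is

$$g(Z)=\min\Big\{\int_D e^Z|\nabla w|^2:\ w\in H^1(D),\ w|_{x=0}=0,\ w|_{x=1}=1\Big\}. \tag{2.1}$$

This is also the effective permeability of the cell. We make two assumptions throughout.

**A1.** $Z$ is a continuous centred Gaussian field with covariance $\sigma^2r(x-x')k(y-y')$, where $r(x)=e^{-|x|/\lambda}$ and $k(y)=e^{-\|y\|_1/\lambda}$.

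**A2.** Real arithmetic, comparisons, elementary functions, and draws of uniform or Gaussian variables have unit cost.

For $u\ge2$ the failure domain and the failure probability are

$$F=\{g(Z)\ge e^u\},\qquad P_F=\mathbb P(F).$$

We set

$$\theta=\frac{2\lambda}{1+2\lambda},\qquad \kappa=\frac1{\sigma^2\theta}.$$

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d,\sigma,\lambda$ and on the exponent $\alpha$ in the theorems. We write $\|\cdot\|_\gamma$ for the Hölder norm with exponent $\gamma\in(0,1)$.

**Remark 2.1** Neither $F$ nor its complement is convex. Indeed, $g=\int e^Z$ if $Z$ depends on $y$ alone, and $g=(\int e^{-Z})^{-1}$ if $Z$ depends on $x$ alone.

### 2.2 Tools

We use four published results.

**(T1) Gaussian isoperimetry** [8]. Let $Y$ be a centred Gaussian field with Cameron–Martin space $H$, and let $\mathbb P(Y\in\mathcal A)\ge1/2$. Outside an event of probability at most $e^{-\varrho^2/2}$ we can write $Y=\zeta+f$ with $\zeta\in\mathcal A$ and $\|f\|_H\le\varrho$. Together with Kolmogorov's criterion this has the following consequence. If $Y$ is defined on a unit cube, with $\mathbb EY(z)^2\le C$ and $\mathbb E|Y(z)-Y(z')|^2\le C|z-z'|$, then for every $\gamma<1/2$

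$$\mathbb P\big(\|Y\|_\gamma>C_\gamma(1+\varrho)\big)\le e^{-\varrho^2/2}. \tag{2.2}$$

**(T2) Prékopa's theorem** [20]. Marginals of log-concave functions are log-concave.

**(T3) Hölder inequality for correlated Gaussians** [11, Theorem 1]. Let $Y_1,\dots,Y_N$ be jointly Gaussian centred vectors with block covariance matrix $T=(T_{ij})$. If $T\le\operatorname{diag}(p_1T_{11},\dots,p_NT_{NN})$ in the sense of quadratic forms, then for measurable $f_i\ge0$

$$\mathbb E\prod_i f_i(Y_i)\le\prod_i\big(\mathbb Ef_i(Y_i)^{p_i}\big)^{1/p_i}.$$

**(T4) Log-concave sampling and integration** [4, 19]. Let $V:\mathbb R^N\to\mathbb R$ be convex with Lipschitz constant $L$, and let $0<\eta<1/2$. With $\operatorname{poly}(N,L,1/\eta)$ operations and evaluations of $V$ one can sample from the density proportional to $e^{-|z|^2/2-V(z)}$ up to total variation error $\eta$. At the same cost one can compute its integral to relative error $\eta$ with probability $1-\eta$. (Apply [4] on a cube of polynomial size which carries almost all of the mass.)

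## 3 Two-level estimator

### 3.1 Basic idea and main results

If we restrict (2.1) to functions of $x$ we obtain the Cardwell–Parsons bound

$$g(Z)\le g_+(Z):=\Big(\int_0^1\Big(\int_\Sigma e^{Z(x,y)}dy\Big)^{-1}dx\Big)^{-1}.$$

Let $F_+=\{g_+(Z)\ge e^u\}$.

Divide $D$ into cubes of dyadic side length $h$. Let $[\cdot]$ round each coordinate to the centre of its cell, and put $Z^h(x,y)=Z([x],[y])$. Let $g_h$ be the minimum in (2.1) over continuous multilinear finite elements, with coefficient $e^{Z^h}$. The coarse and fine failure domains are

$$F_1=\{g_+(Z^h)\ge e^u\},\qquad F_2=\{g_h\ge e^u\}.$$

The function of $x$ that attains $g_+(Z^h)$ is piecewise linear, so it lies in the finite element space. Hence $F_2\subset F_1$, and

$$\mathbb P(F_2)=\mathbb P(F_1)\,\mathbb P(F_2\mid F_1). \tag{3.1}$$

This is the multilevel factorisation of [23] with denominator one. Our first result shows that almost all of the rarity is carried by the coarse model.

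**Theorem 3.1** *Let $d\ge2$ and $\alpha\in(0,1)$. Under Assumption A1, for all $u\ge2$,*

$$P_F\le\mathbb P(F_+)\le(1+Cu^{-\alpha})P_F. \tag{3.2}$$

*Moreover,*

$$\log P_F=-\tfrac12\kappa u^2-\kappa(d-1-\theta)\,u\log u+O(u). \tag{3.3}$$

The constant $\kappa$ is the capacity of a straight segment across the cell in the sense of [2]. The leading term of (3.3) is thus what one expects from [2] and critical path analysis [3]. Relative accuracy needs the much finer statement (3.2).

**Theorem 3.2** *Let $d\ge2$ and $\alpha\in(0,1)$, and let Assumptions A1 and A2 hold. There is a constant $C=C(d,\sigma,\lambda,\alpha)$ such that, for all $u\ge2$ and $0<\varepsilon\le1/2$, Algorithm 2 below satisfies*

$$\mathbb P\big(|\widehat P-P_F|\le\varepsilon P_F\big)\ge3/4.$$

*Its total cost is at most $(u/\varepsilon)^C$. It solves at most $\lceil C\varepsilon^{-2}u^{-\alpha}\rceil$ finite element problems.*

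By (3.3), $u$ is of order $\sqrt{\log(1/P_F)}$. The cost is therefore polynomial in $\log(1/P_F)$ and $1/\varepsilon$. The confidence can be raised in the usual way by taking the median of independent runs.

**Remark 3.3** For $d=2$, planar duality [15] and the symmetries of $Z$ show that $g$ and $1/g$ have the same law. The estimator then also gives the lower tail $\mathbb P(g\le e^{-u})$.

### 3.2 The sampling distribution

The construction has parameters $\Lambda,\ell,h$, where $\ell$ and $h$ are dyadic, subject to

$$u\ge u_0,\quad \Lambda\ge\log u,\quad \frac{K\Lambda}u\le\ell<\frac{2K\Lambda}u,\quad \ell\le\min(1,\lambda/m),\quad h\le u^{-16}. \tag{3.4}$$

Here $K\ge1$ is a sufficiently large constant, fixed by Lemmas 4.1 and 4.5. The constant $u_0$ is then taken sufficiently large. Put

$$n=\lceil\kappa(u+(m-\theta)\log u)\rceil.$$

Thus $n\ell=O(\Lambda)$ and $\Lambda\le u$. Conditions (3.4) are in force in the rest of §3.2, in §4 and in Appendix A.

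A *window* is a cube $I\subset\Sigma$ of side $\ell$ with corners in $(\ell/2)\mathbb Z^m$. There are $J\le(2/\ell)^m$ windows, which we list in a fixed order. We say that $I$ *captures* $Z$ if

$$\int_Ie^{Z^h(x,y)}dy\ge(1-u^{-2})\int_\Sigma e^{Z^h(x,y)}dy\qquad\text{for all }x.$$

Let $F_{1,I}$ be the part of $F_1$ on which $I$ is the first window that captures $Z$. These events are disjoint.

For an interval $[a,b]$ consider the probability measure $(\lambda\delta_a+\lambda\delta_b+dt)/(b-a+2\lambda)$. Direct integration shows that its convolution with $r$ equals $2\lambda/(b-a+2\lambda)$ everywhere on $[a,b]$. Let $\mu$ be this measure for $[0,1]$, and let $\mu_I$ be the product of these measures over the sides of $I$. Then

$$r*\mu=\theta\ \text{ on }[0,1],\qquad k*\mu_I=\theta_I:=\Big(\frac{2\lambda}{\ell+2\lambda}\Big)^m\ \text{ on }I.$$

We have $\theta_I\ge1/2$ and $1-\theta_I\le C\ell$. On the tube $[0,1]\times I$ write

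$$Z(x,y)=\xi+A(x)+B(y)+W(x,y), \tag{3.5}$$

where

$$\xi=\iint Z\,d\mu\,d\mu_I,\qquad A(x)=\int Z(x,\cdot)\,d\mu_I-\xi,\qquad B(y)=\int Z(\cdot,y)\,d\mu-\xi.$$

Since both convolutions are constant, the four terms in (3.5) are uncorrelated and hence independent. Their covariances are, in order,

$$\theta_I/\kappa,\qquad\sigma^2\theta_I(r-\theta),\qquad(k-\theta_I)/\kappa,\qquad\sigma^2(r-\theta)(k-\theta_I). \tag{3.6}$$

In particular, after $I$ is rescaled to the unit cube, $\ell^{-1/2}B$ and $\ell^{-1/2}W$ satisfy (2.2) uniformly in $\ell$.

For functions $b$ on $[0,1]$ and $v$ on $I$ define

$$S(b)=-\log\int_0^1e^{-b([x])}dx,\qquad R(v)=\log\int_Ie^{v([y])}dy.$$

Both depend on finitely many values, are monotone, and commute with the addition of constants. The function $S$ is concave and $R$ is convex. The logarithm of the coarse outflow of the tube is

$$L_I:=S\big(x\mapsto R(Z(x,\cdot))\big)=\xi+R(B)+S(A+\Delta),$$

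where

$$\Delta(x):=R(B+W(x,\cdot))-R(B).$$

Put

$$\mathcal N=\mathbb Ee^{n\xi+nR(B)},\qquad\Psi(b)=\mathbb Ee^{nS(A+b)},\qquad\Pi=\mathcal N\,\Psi(0)\,e^{-nu}.$$

These quantities are the same for all windows. The sampling distribution $\mathbb Q_I$ and the weight $\omega_I$ are

$$\frac{d\mathbb Q_I}{d\mathbb P}=\frac{e^{nL_I}}{\mathcal N\Psi(\Delta)},\qquad\omega_I=\mathbf 1_{F_{1,I}}\,\mathcal N\Psi(\Delta)e^{-nL_I}. \tag{3.7}$$

Integrating out $A$ shows that $\mathbb Q_I$ is a probability measure. Under it $\xi$, $B$ and $W$ are independent, and $W$ keeps its original law.

Since $e^{nR(B)}=\int_{I^n}\exp(\sum_iB([y_i]))\,dy$, the law of $B$ under $\mathbb Q_I$ is a Gaussian mixture. First draw *particles* $y_1,\dots,y_n\in I$ with density proportional to

$$\tau(y)=\exp\Big(-\frac1\kappa\sum_{i<j}\big(1-k([y_i]-[y_j])\big)\Big). \tag{3.8}$$

Given the particles, $B$ has its original covariance and the mean

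$$\frac1\kappa\sum_{i=1}^n\big(k(\cdot-[y_i])-\theta_I\big). \tag{3.9}$$

The same computation gives $\mathcal N=e^{n^2/(2\kappa)}\int_{I^n}\tau$.

### 3.3 Implementation

All fields are generated at cell centres only.

**Algorithm 1** (weighted sample on the coarse level)

1. Choose a window $I$ uniformly at random.
2. Draw particles from (3.8), and $B$ with mean (3.9). Draw $\xi\sim N(n\theta_I/\kappa,\theta_I/\kappa)$, and draw $W$ from its original law.
3. Compute $\Delta$ and $\Psi(\Delta)$. Draw $A$ from its original law reweighted by $e^{nS(A+\Delta)}$.
4. Draw the values of $Z$ outside the tube from their Gaussian conditional law under $\mathbb P$, given the generated values of $\xi,A,B,W$.
5. Return $Z^h$ and $\omega=J\omega_I$.

**Algorithm 2** (two-level estimator)

Input: $u,\varepsilon$. Set $\Lambda=\log u+u^{-1}\log(1/\varepsilon)$, and choose $h,N_1,N_2$ as in §6.

1. Generate $N_1$ independent weighted samples with Algorithm 1. If (3.4) cannot be met, draw $Z^h$ from $\mathbb P$ instead and put $\omega=\mathbf 1_{F_1}$. Let $\widehat P_1$ be the mean weight. If $\widehat P_1=0$, return $0$.
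2. Select $N_2$ of the samples independently, with probabilities proportional to their weights. Compute $g_h$ for each of them.
3. Return $\widehat P=\widehat P_1\times$ (the fraction of selected samples in $F_2$).

The PDE is solved only in step 2 of Algorithm 2.

## 4 Statistical properties of the coarse level

### 4.1 Two moment estimates

The following two lemmas are proved in Appendix A. Define

$$\varphi(t)=\tfrac12(1-\theta_I)\,t+m\log(e\lambda/t).$$

**Lemma 4.1** *Let $Y$ be a centred Gaussian field on $I$ with covariance $v(k-\theta_I)$, where $1/\kappa\le v\le4\sigma^2$. Let $N$ be real with $n/(2\kappa)\le vN\le2n/\kappa$. Then*

$$\log\mathbb Ee^{NR(Y)}=N\varphi(vN)+O(\Lambda).$$

Let $x_i$ denote the cell centres in $[0,1]$. We regard $\Psi$ as a function of the values $b(x_i)$.

**Lemma 4.2** *For $N\in\{n,2n\}$ we have $\log\mathbb Ee^{NS(A)}=N\theta\log n+O(n)$. Moreover, $\nu:=n^{-1}\nabla\log\Psi(0)$ is a probability vector with positive entries, and*

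$$0\le\sum_{i,j}\nu_i\nu_j\big(r(x_i-x_j)-\theta\big)\le C/n. \tag{4.1}$$

The two lemmas give $\log\Pi=n^2/(2\kappa)-nu-(m-\theta)n\log n+O(u)$. With our choice of $n$ this is

$$\log\Pi=-\tfrac12\kappa u^2-\kappa(m-\theta)u\log u+O(u). \tag{4.2}$$

### 4.2 Moments of the weights

Since $r\ge e^{-1/\lambda}$ on $[-1,1]$, we can fix $p=p(\lambda)\in(1,2]$ such that

$$r_p:=\theta+p^2(r-\theta)\ge0\quad\text{on }[-1,1]. \tag{4.3}$$

**Proposition 4.3** *For every window, $\mathbb E_{\mathbb Q_I}[\omega_I^p]\le e^{C\Lambda}\Pi^p$.*

*Proof.* On $F_{1,I}$ we have $L_I\ge u-2u^{-2}$, so that $\omega_I\le2\Pi\,\Psi(\Delta)/\Psi(0)$. By (T2) the function $\Psi$ is log-concave. Hence

$$\Psi(\Delta)/\Psi(0)\le\exp\Big(n\sum_i\nu_i\Delta(x_i)\Big).$$

Put $Y_i=B+pW(x_i,\cdot)$. Since $R$ is convex and $p\ge1$, we have $p\Delta(x_i)\le R(Y_i)-R(B)$. The law of $(B,W)$ under $\mathbb Q_I$ has density proportional to $e^{nR(B)}$. Therefore

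$$\mathbb E_{\mathbb Q_I}[\omega_I^p]\le(2\Pi)^p\,\frac{\mathbb E\exp\big(n\sum_i\nu_iR(Y_i)\big)}{\mathbb Ee^{nR(B)}}. \tag{4.4}$$

By (3.6), the cross-covariance of $Y_i$ and $Y_j$ is $\sigma^2r_p(x_i-x_j)(k-\theta_I)$. Let $s_i=\sum_jr_p(x_i-x_j)\nu_j$. For real $t_i$ we have $2t_it_j\le t_i^2\nu_j/\nu_i+t_j^2\nu_i/\nu_j$, so (4.3) gives

$$\sum_{i,j}r_p(x_i-x_j)t_it_j\le\sum_i\frac{s_i}{\nu_i}t_i^2.$$

This matrix inequality is preserved by the tensor product with the positive semidefinite kernel $k-\theta_I$. Thus (T3) applies with $p_i=s_i/(\nu_ir_p(0))$ and $f_i=e^{n\nu_iR}$.

Write $s_i=\theta(1+e_i)$. By (4.1) and the Cauchy–Schwarz inequality for the positive semidefinite kernel $r-\theta$,

$$0\le\sum_i\nu_ie_i\le C/n,\qquad|e_i|\le Cn^{-1/2}. \tag{4.5}$$

We apply Lemma 4.1 to each factor in (T3), with $v=\sigma^2r_p(0)$ and $N=n\nu_ip_i$. Then $vN=(1+e_i)n/\kappa$, and we obtain

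$$\log\mathbb E\exp\Big(n\sum_i\nu_iR(Y_i)\Big)\le n\sum_i\nu_i\,\varphi\big((1+e_i)n/\kappa\big)+C\Lambda.$$

For $|t|\le1/2$ we have $-\log(1+t)\le-t+t^2$. By (4.5) the right-hand side is therefore at most

$$n\varphi(n/\kappa)+Cn^2\ell\sum_i\nu_ie_i+mn\max_ie_i^2+C\Lambda\le n\varphi(n/\kappa)+C\Lambda.$$

By Lemma 4.1 the denominator in (4.4) is at least $\exp(n\varphi(n/\kappa)-C\Lambda)$. □

### 4.3 A matching lower bound

**Proposition 4.4** *We have $\mathbb P(F_1)\ge e^{-C\Lambda}\Pi$.*

*Proof.* Fix a window and put $L_0=\xi+R(B)+S(A)$. Let $\nu_A$ and $\pi_B$ be the probability vectors on cell centres proportional to $e^{-A}$ and $e^B$. Jensen's inequality gives $\Delta(x)\ge\int W(x,\cdot)\,d\pi_B$. By monotonicity of $S$ and Hoeffding's lemma,

$$\log g_+(Z^h)\ge L_I\ge L_0+\iint W\,d\nu_A\,d\pi_B-\tfrac12\|W\|_\infty^2.$$

The field $W$ is symmetric and independent of $(\xi,A,B)$, and $\|W\|_\infty^2\le C\ell$ with probability at least $1/2$. Hence

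$$\mathbb P(F_1)\ge\tfrac14\mathbb P(L_0\ge u'),\qquad u':=u+C\ell.$$

Let $\mathbb Q^0$ have density $e^{nL_0}/(\mathcal N\Psi(0))$ with respect to $\mathbb P$. Under $\mathbb Q^0$ the terms $\xi,A,B$ are independent, and $\xi\sim N(n\theta_I/\kappa,\theta_I/\kappa)$. For every real $s$,

$$\mathbb Q^0(S(A)<s)\le\frac{e^{ns}}{\Psi(0)},\qquad\mathbb Q^0(S(A)>s)\le\frac{e^{-ns}\,\mathbb Ee^{2nS(A)}}{\Psi(0)}.$$

By Lemma 4.2, $|S(A)-\theta\log n|\le C$ with $\mathbb Q^0$-probability at least $3/4$.

Next put $R_*=n(1-\theta_I)/\kappa-m\log n$. Lemma 4.1 with $N=n$ and $N=n\pm\sqrt\Lambda$ gives

$$\log\mathbb E_{\mathbb Q^0}e^{\pm\sqrt\Lambda(R(B)-R_*)}\le C\Lambda.$$

Thus $|R(B)-R_*|\le C\sqrt\Lambda$ with $\mathbb Q^0$-probability at least $3/4$.

The three centres add up to $n/\kappa-(m-\theta)\log n=u+O(1)$. On the intersection of the two events just described, the conditional Gaussian density of $L_0$ given $(A,B)$ is therefore at least $e^{-C\Lambda}$ on $[u',u'+1/n]$. It follows that

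$$\mathbb P(L_0\ge u')\ge\mathcal N\Psi(0)e^{-nu'-1}\,\mathbb Q^0(u'\le L_0\le u'+1/n)\ge e^{-C\Lambda}\Pi.\qquad\square$$

### 4.4 Localisation

**Lemma 4.5** *Let $K$ be sufficiently large. Outside an event of probability at most $e^{-u\Lambda}\mathbb P(F_1)$, every $Z\in F_1$ satisfies $\|Z\|_{1/4}\le Cu$ and is captured by some window.*

*Proof.* By (4.2) and Proposition 4.4, $\mathbb P(F_1)\ge\exp(-\kappa u^2/2-\kappa mu\log u)$ once $u_0$ is large. The constants in the rest of this proof do not depend on $K$.

Apply (T1) with $\varrho^2=\kappa u^2+2(\kappa m+1)u\Lambda$. Outside an event of the stated probability,

$$Z=\zeta+f,\qquad\|\zeta\|_{1/4}\le C,\qquad\|f\|_H\le\varrho.$$

By the reproducing property, every $v\in H$ satisfies

$$\|v\|_\infty\le\sigma\|v\|_H,\qquad|v(z)-v(z')|\le C\|v\|_H|z-z'|^{1/2}. \tag{4.6}$$

Hence $\|Z\|_{1/4}\le Cu$ and $\|Z-Z^h\|_\infty\le Cu^{-3}\le1$.

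Suppose now that $Z\in F_1$. The function $G(x)=\log\int_\Sigma e^{Z(x,y)}dy$ varies by at most one on intervals of length $cu^{-4}$, and $\int e^{-G}\le e^{1-u}$. So $G(x)\ge u-C\log u$ for every $x$. Since $\max_yZ(x,y)\ge G(x)$, there is a step function $y(\cdot)$ with

$$f(x,y(x))\ge u-C\log u\qquad\text{for all }x.$$

Let $U\in H$ represent the functional $v\mapsto\kappa\int v(x,y(x))\,\mu(dx)$. Then $\|U\|_H^2=\kappa-\mathcal D$, where

$$\mathcal D=\kappa^2\sigma^2\iint r(x-x')\big(1-k(y(x)-y(x'))\big)d\mu\,d\mu\ge c\iint\|y(x)-y(x')\|_1\,d\mu\,d\mu.$$

Expanding the square, we find

$$0\le\|f-uU\|_H^2\le\varrho^2-2\kappa u(u-C\log u)+u^2(\kappa-\mathcal D)\le Cu\Lambda-u^2\mathcal D.$$

In particular $\mathcal D\le C\Lambda/u$. So some point $y_0=y(x')$ satisfies $\int\|y(x)-y_0\|_1d\mu\le C\Lambda/u$.

The representer for the constant path $y_0$ is $U_0(x,y)=k(y-y_0)$, and $\|U_0\|_H^2=\kappa$. Thus

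$$\|U-U_0\|_H^2\le2\kappa\int\big(1-k(y(x)-y_0)\big)d\mu\le C\Lambda/u,$$

and consequently $\|f-uU_0\|_H^2\le Cu\Lambda$. With $t=\|y-y_0\|_1$, (4.6) now gives for all $(x,y)$

$$Z(x,y)-Z(x,y_0)\le C-cut+C\sqrt{u\Lambda t}\le C\Lambda-\tfrac12cut.$$

On the other hand, $\int_\Sigma e^{Z(x,y)}dy\ge u^{-C}e^{Z(x,y_0)}$ by Hölder continuity. Some window contains all $y\in\Sigma$ with $\|y-y_0\|_\infty\le\ell/4$. For each $x$, the fraction of $\int_\Sigma e^{Z^h(x,y)}dy$ outside this window is at most $e^{(C-cK)\Lambda}$. This is at most $u^{-2}$ if $K$ is large. □

## 5 Comparison of the failure domains

### 5.1 Discretisation error

The two lemmas of this subsection hold for all $u\ge2$.

**Lemma 5.1** *Let $Q$ be $g(Z)$ or $g_+(Z)$. Then $\mathbb P(Q\ge e^u)\ge e^{-Cu^2}$, and for $0\le t\le1/u$*

$$\mathbb P(|\log Q-u|\le t)\le Cut\,\mathbb P(Q\ge e^u).$$

*Proof.* The decomposition (3.5) is also valid for $I=\Sigma$. Since $Q$ is homogeneous of degree one in $e^Z$, we have $\log Q=\xi+T$ with $T$ independent of the Gaussian variable $\xi$. This gives the first claim.

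A standard Gaussian density is at most $q\sqrt{2\log(1/q)}$ at the point whose upper tail probability is $q$. This bound is concave in $q$. Let $P(s)=\mathbb P(\log Q\ge s)$. Conditioning on $T$ and applying Jensen's inequality gives

$$-P'(s)\le CP(s)\sqrt{\log(1/P(s))}\le CuP(s)\qquad\text{for }s\le u+1.$$

The second claim follows by integration. □

**Lemma 5.2** *There is a constant $C_1\ge16$ such that, if $0<\eta\le1/u$ and $h\le\eta^{C_1}$, then*

$$\mathbb P(F\,\triangle\,F_2)\le\eta P_F,\qquad\mathbb P(F_+\,\triangle\,F_1)\le\eta\,\mathbb P(F_+).$$

*Proof.* Put $\delta=(1+\|Z\|_{1/4})^{-4}$ and suppose that $h\le c\delta$. Let $w$ be the minimiser in (2.1). Reflect $Z$ evenly in all faces of $D$. Reflect $w$ evenly in the impermeable faces, and oddly about its boundary value in the other two. Then $\nabla\cdot(e^Z\nabla w)=0$ in $\mathbb R^d$.

On a ball $B_{2\delta}$, divide the coefficient by its value at the centre and rescale to unit size. Its ellipticity constants and its Hölder norm are then bounded by $C$. The interior Schauder estimate [14, Theorems 8.17 and 8.32] and Poincaré's inequality give, for the nodal interpolant $\mathcal I_hw$,

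$$\sup_{B_{\delta/2}}|\nabla(w-\mathcal I_hw)|^2\le C(h/\delta)^{1/2}\,\delta^{-d}\int_{B_{2\delta}}|\nabla w|^2.$$

Multiply by the local size of $e^Z$ and sum over a cover of $D$ with bounded overlap. By the orthogonality of $w$ to admissible variations,

$$\int_De^Z|\nabla\mathcal I_hw|^2=g+\int_De^Z|\nabla(w-\mathcal I_hw)|^2\le\big(1+C(h/\delta)^{1/2}\big)g.$$

Replacing $Z$ by $Z^h$ changes the logarithm of every energy by at most $C(h/\delta)^{1/4}$. Hence

$$|\log g_h-\log g(Z)|+|\log g_+(Z^h)-\log g_+(Z)|\le Ch^{1/4}(1+\|Z\|_{1/4}).$$

By (2.2) and Lemma 5.1, $\|Z\|_{1/4}\le C/\eta$ outside an event of probability $\eta P_F/2$. Now apply Lemma 5.1 with $t=Ch^{1/4}/\eta$, and take $C_1$ large. □

### 5.2 Flow through a thin tube

For a cube $I\subset\Sigma$ of side $\ell$ let $M(x)=\int_Ie^{Z(x,y)}dy$ and $g_I=(\int_0^1M^{-1}dx)^{-1}$. The next lemma is deterministic.

**Lemma 5.3** *Let $Z=\xi+A(x)+B(y)+W(x,y)$ on $[0,1]\times I$. Suppose that $B$ differs from a concave function by at most one, that $\|W\|_\infty\le1$, and that*

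$$|W(x,y)-W(x',y)|\le\eta\le1\qquad\text{whenever }|x-x'|\le\ell.$$

*Then $g(Z)\ge g_I/(1+C\eta^2)$.*

*Proof.* Extend $W$ by even reflection in $x$ and mollify it in $x$ at scale $\ell$. The result $\widetilde W$ satisfies $|\widetilde W-W|\le\eta$ and $|\partial_x\widetilde W|\le C\eta/\ell$. Let $\pi_x$ and $\tilde\pi_x$ be the probability densities on $I$ proportional to $e^{B+W(x,\cdot)}$ and $e^{B+\widetilde W(x,\cdot)}$. Then

$$\int\frac{\tilde\pi_x^2}{\pi_x}=1+\int\Big(\frac{\tilde\pi_x}{\pi_x}-1\Big)^2\pi_x\le1+C\eta^2,\qquad|\partial_x\tilde\pi_x|\le\frac{C\eta}\ell\pi_x,\qquad\int\partial_x\tilde\pi_x=0.$$

Up to a factor bounded above and below, $\pi_x$ is a density on $I$ whose logarithm is concave with Hessian at most $-\ell^{-2}\mathrm{Id}$. By the Brascamp–Lieb inequality [9] it satisfies $\operatorname{Var}_{\pi_x}(v)\le C\ell^2\int|\nabla_yv|^2\pi_x$.

Let $w$ be the minimiser in (2.1), and put $\bar w(x)=\int_Iw\,\tilde\pi_x\,dy$. With norms taken in $L^2(\pi_x)$,

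$$|\bar w'(x)|\le\Big|\int\partial_xw\,\tilde\pi_x\Big|+\Big|\int w\,\partial_x\tilde\pi_x\Big|\le(1+C\eta^2)^{1/2}\|\partial_xw\|+C\eta\|\nabla_yw\|.$$

By Cauchy–Schwarz, $\bar w'(x)^2\le(1+C\eta^2)\int|\nabla w|^2\pi_x$. Since $\bar w(0)=0$, $\bar w(1)=1$ and $M\pi_x=e^Z$, we conclude that

$$1\le\int_0^1M^{-1}dx\int_0^1M\,\bar w'^2dx\le(1+C\eta^2)\,g/g_I.\qquad\square$$

### 5.3 Proof of Theorem 3.1

It suffices to consider large $u$. Take $\Lambda=\log u$ and a dyadic $h\le u^{-C_1}$. Then (3.4) holds, and Lemma 5.2 gives $\mathbb P(F_1)=(1+O(1/u))\mathbb P(F_+)$.

By Lemma 4.5, $\mathbb P(F_1)\le2\sum_I\mathbb E_{\mathbb Q_I}\omega_I$. Propositions 4.3 and 4.4 therefore give

$$u^{-C}\Pi\le\mathbb P(F_1)\le u^C\Pi. \tag{5.1}$$

Fix $\gamma\in(\alpha/2,1/2)$ and put $\eta=u^{-(1+\alpha)/2}$. Let $\Omega_I$ be the event that the hypotheses of Lemma 5.3 hold for the decomposition (3.5). We claim that

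$$\mathbb Q_I(\Omega_I^c)\le e^{-u^c}. \tag{5.2}$$

On $I$ the mean (3.9) equals a constant minus $(\kappa\lambda)^{-1}\sum_i\|y-[y_i]\|_1$, up to an error $O(n\ell^2)=o(1)$. This function of $y$ is concave. The centred part of $B$, and the field $W$, have their original laws. Suppose that their $C^\gamma$ norms on the rescaled cube are at most $u^\beta\sqrt\ell$. Then both are $o(1)$, and the increments of $W$ over distance $\ell$ in $x$ are at most $u^\beta\ell^{1/2+\gamma}$. For $0<\beta<\gamma-\alpha/2$ this is at most $\eta$. Hence (5.2) follows from (2.2).

Hölder's inequality, Proposition 4.3 and (5.1) now give

$$\sum_I\mathbb P(F_{1,I}\setminus\Omega_I)=\sum_I\mathbb E_{\mathbb Q_I}[\omega_I\mathbf 1_{\Omega_I^c}]\le u^Ce^{-(1-1/p)u^c}\,\mathbb P(F_1).$$

Together with Lemma 4.5 this shows the following. On all but a fraction $O(1/u)$ of $F_1$ we have $\|Z\|_{1/4}\le Cu$, and $Z\in F_{1,I}\cap\Omega_I$ for some $I$. For such $Z$, Lemma 5.3 gives

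$$\log g\ge L_I-\|Z-Z^h\|_\infty-C\eta^2\ge u-Cu^{-1-\alpha}.$$

By Lemma 5.1,

$$(1-C/u)\,\mathbb P(F_1)\le\mathbb P(\log g\ge u-Cu^{-1-\alpha})\le(1+Cu^{-\alpha})P_F.$$

Since $F\subset F_+$, this proves (3.2). Finally, (3.3) follows from (3.2), (5.1) and (4.2). □

## 6 Computational cost

We now prove Theorem 3.2. Let $h$ be the largest dyadic number not exceeding $(\varepsilon/(100u))^{C_1}$. By Lemma 5.2 and (3.2),

$$|\mathbb P(F_2)-P_F|\le\frac{\varepsilon P_F}{100},\qquad\mathbb P(F_1)\le CP_F,\qquad\mathbb P(F_1\setminus F_2)\le Cu^{-\alpha}P_F. \tag{6.1}$$

### 6.1 Number of samples

Assume for the moment that Algorithm 1 is carried out exactly. Let $\widehat P_2$ be the mean of $\omega\mathbf 1_{F_2}$ over the $N_1$ samples. This quantity is used only in the analysis.

Suppose first that (3.4) holds. Then $\mathbb E\widehat P_2=\sum_I\mathbb P(F_2\cap F_{1,I})$. By Lemma 4.5 this differs from $\mathbb P(F_2)$ by at most

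$$e^{-u\Lambda}\mathbb P(F_1)=\varepsilon u^{-u}\,\mathbb P(F_1)\le\varepsilon P_F/100.$$

Since $e^\Lambda\le u/\varepsilon$, Propositions 4.3 and 4.4 give

$$(\mathbb E\omega^p)^{1/p}\le(u/\varepsilon)^CP_F. \tag{6.2}$$

If (3.4) cannot be met, then $u<u_0$ or $\log(1/\varepsilon)\ge cu^2$. In this case $\widehat P_2$ is unbiased for $\mathbb P(F_2)$. The bound (6.2) still holds, because $\omega\le1\le e^{Cu^2}P_F$.

In both cases the von Bahr–Esseen inequality [7] gives

$$\mathbb E|\widehat P_2-\mathbb E\widehat P_2|\le4N_1^{1/p-1}(\mathbb E\omega^p)^{1/p}.$$

This is at most $\varepsilon P_F/100$ for $N_1=\lceil(u/\varepsilon)^C\rceil$ with a suitable $C$.

Given the weighted samples, the fraction in step 3 of Algorithm 2 is a mean of $N_2$ Bernoulli variables with parameter $\widehat P_2/\widehat P_1$. By Cauchy–Schwarz and (6.1),

$$\mathbb E|\widehat P-\widehat P_2|\le\mathbb E\sqrt{\frac{\widehat P_2(\widehat P_1-\widehat P_2)}{N_2}}\le\sqrt{\frac{\mathbb P(F_2)\,\mathbb P(F_1\setminus F_2)}{N_2}}\le\frac{CP_F}{\sqrt{u^\alpha N_2}}.$$

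This is at most $\varepsilon P_F/100$ for $N_2=\lceil C\varepsilon^{-2}u^{-\alpha}\rceil$ with a suitable $C$.

Adding the four errors gives $\mathbb E|\widehat P-P_F|\le\varepsilon P_F/25$. By Markov's inequality, $|\widehat P-P_F|\le\varepsilon P_F/2$ with probability at least $23/25$.

### 6.2 Cost of one sample

All Gaussian vectors have dimension $O(h^{-d})$ and explicit covariances. Sampling them, conditioning on them, testing $F_{1,I}$ and solving a finite element problem each cost $O(h^{-3d})$. Two tasks remain. We carry them out to accuracy $\eta=c\varepsilon/(N_1N_2)$.

*The particles.* The rejection sampler in Appendix A.1 draws from (3.8), and its acceptance probability is at least $e^{-C\Lambda}$. This acceptance probability equals $\mathcal N$ times an explicit number. Hence $e^{C\Lambda}\operatorname{poly}(1/\eta)$ trials yield a sample, and the value of $\mathcal N$ to relative error $\eta$, with probability at least $1-\eta$.

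*The longitudinal part.* Write the values of $A$ as a linear image of a standard Gaussian vector $z$. The function $z\mapsto-nS(A+\Delta)$ is convex. Its Lipschitz constant is at most $n\sigma$, whatever the value of $\Delta$. So (T4) provides $A$ and $\Psi(\Delta)$ at polynomial cost.

We can couple this implementation with the exact one. Outside an event of probability $CN_1\eta$, all $N_1$ samples agree and all weights have relative error at most $3\eta$. The selections in step 2 of Algorithm 2 can then be made to agree outside a further event of probability $CN_2\eta$. If they do, the two outputs differ by a factor $1+O(\eta)$. For small $c$ the implemented estimator therefore has error at most $\varepsilon P_F$ with probability at least $3/4$.

Each of $n$, $N_1$, $N_2$, $1/h$, $1/\eta$ and $e^\Lambda$ is at most $(u/\varepsilon)^C$. This completes the proof of Theorem 3.2. □

## 7 Conclusions

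For the lognormal flow cell with separable exponential covariance, rare outflow probabilities can be estimated at a cost polynomial in $\log(1/P_F)$ and $1/\varepsilon$, in every fixed dimension $d\ge2$. The coarse level keeps the resolution of the random field and simplifies only the pressure. This makes the failure domains nested for any number of random inputs, and the conditional probability in (3.1) tends to one as the event becomes rarer.

Theorem 3.2 is a complexity result, and we report no numerical experiments. Its exponent has not been optimised, and the choice of $p$ in (4.3) makes it very large for short correlation lengths. The proof uses the product form of the covariance and the variational formula (2.1). It does not cover isotropic covariances or the breakthrough time of a single particle.

## A Proofs of the moment estimates

### A.1 Proof of Lemma 4.1

Let $N$ first be an integer. Expanding the power gives

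$$\mathbb Ee^{NR(Y)}=e^{vN^2(1-\theta_I)/2}\int_{I^N}\exp\Big(-v\sum_{i<j}\big(1-k([y_i]-[y_j])\big)\Big)dy. \tag{A.1}$$

Put $b_+=v/\lambda$ and $b_-=b_+(1-m\ell/(2\lambda))$. For $y,y'\in I$,

$$b_-\|y-y'\|_1-Ch\le v\big(1-k([y]-[y'])\big)\le b_+\|y-y'\|_1+Ch.$$

Since $N^2h=o(1)$, the integral in (A.1) lies between $\frac12\mathcal J(b_+)^m$ and $2\mathcal J(b_-)^m$, where

$$\mathcal J(b)=\int_{[0,\ell]^N}\exp\Big(-b\sum_{i<j}|t_i-t_j|\Big)dt.$$

We evaluate $\mathcal J$ as for the one-dimensional gravitational gas [21]. If $s_1,\dots,s_{N-1}$ are the gaps between the ordered points, then $\sum_{i<j}|t_i-t_j|=\sum_jj(N-j)s_j$. Hence

$$\mathcal J(b)=\frac{N!}{b^{N-1}((N-1)!)^2}\ \mathbb E\Big(\ell-\sum_js_j\Big)_+,$$

where now the $s_j$ are independent exponential variables with rates $bj(N-j)$. Their sum has mean at most $2(1+\log N)/(bN)$, which is at most $\ell/2$ if $K$ is large. The last expectation therefore lies in $[\ell/2,\ell]$. By Stirling's formula,

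$$\log\mathcal J(b_\pm)=N\log\frac{e\lambda}{vN}+O(N\ell+\log u).$$

This proves the claim for integers $N$ within distance one of the stated range. For real $N$ we use that $N^{-1}\log\mathbb Ee^{NR(Y)}$ is nondecreasing in $N$. Between consecutive integers $\varphi(vN)$ changes by $O(\ell+1/n)=O(\Lambda/n)$, and the claim follows. □

*The rejection sampler.* Take $v=1/\kappa$ and $N=n$. Independently in each coordinate, draw the leftmost point uniformly from the corresponding side of $I$, draw the gaps with rates $b_-j(n-j)$, and permute the points at random. On $I^n$ the resulting density is an explicit constant times

$$q(y)=\exp\Big(-b_-\sum_{i<j}\|y_i-y_j\|_1\Big).$$

Reject if $y\notin I^n$. Otherwise accept with probability $\tau(y)/(2q(y))$, which is at most one. The overall acceptance probability is

$$\frac12\Big(\frac{b_-^{\,n-1}((n-1)!)^2}{\ell\,n!}\Big)^m\int_{I^n}\tau\ \ge\ c\Big(\frac{b_-}{b_+}\Big)^{mn}\ge e^{-C\Lambda}.$$

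### A.2 Proof of Lemma 4.2

*Upper bound.* Spread each of the two atoms of $\mu$ uniformly over the adjacent interval of length $1/n$. The atoms have total mass $\theta$. So the resulting density $\chi$ satisfies $\int\chi\log\chi\le\theta\log n+C$. By Jensen's inequality,

$$S(A)\le\int A([x])\chi(x)\,dx+\theta\log n+C.$$

We have $\int A\,d\mu=0$, and spreading and rounding move no point by more than $2/n$. The integral on the right is therefore a centred Gaussian variable with variance at most $C/n$. This gives $\log\mathbb Ee^{NS(A)}\le N\theta\log n+Cn$ for $N\in\{n,2n\}$.

*Lower bound.* Define

$$a(x)=\min\big\{0,\ 2\log\big(1+n\min(x,1-x)\big)-\log n\big\}.$$

Then $\int e^{-a}\le3$ and $|a'|\le2n$, so $S(a)\ge-C$. We also have $-\int a\,d\mu\ge\theta\log n$ and $\|a\|_{H^1}^2\le Cn$.

The process $\xi+A$ is a stationary Ornstein–Uhlenbeck process with variance $\sigma^2\theta_I$. Its Cameron–Martin norm is equivalent to the norm of $H^1(0,1)$. Shifting it by $a$ shifts $A$ by $a-\int a\,d\mu$. The Cameron–Martin formula and Jensen's inequality give

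$$\log\mathbb Ee^{nS(A)}\ge n\Big(S(a)-\int a\,d\mu-\mathbb E\|A\|_\infty\Big)-Cn\ge n\theta\log n-Cn.$$

The lower bound for $N=2n$ follows by Jensen's inequality.

*The vector $\nu$.* Let $\mathbb E'$ denote expectation under the law of $A$ reweighted by $e^{nS(A)}/\Psi(0)$. Then $\nu=\mathbb E'\nabla S(A)$ is an average of probability vectors with positive entries. Put $X=\sum_i\nu_iA(x_i)$, and let $s^2=\mathbb EX^2$. Gaussian integration by parts gives $\mathbb E'X=ns^2$. By the inequalities of Jensen and Cauchy–Schwarz,

$$n^2s^2\le2\log\mathbb E'e^{nX/2}\le\log\mathbb Ee^{nX}+\log\frac{\mathbb Ee^{2nS(A)}}{\Psi(0)^2}\le\tfrac12n^2s^2+Cn.$$

Hence $s^2\le C/n$. By (3.6), $s^2$ equals $\sigma^2\theta_I$ times the sum in (4.1). □
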